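# Long-Run Robust Sensor Design for Stable Plants Against Attackers Who Do Not Know the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor commits to an encoding of the state of a linear Gaussian plant. Its signals reach either the legitimate controller or an attacker with one of finitely many quadratic objectives. We study the case where the sensor knows the plant model, while the attacker has only a prior over models and learns from the signals. We assume that every model is stable and that the encoder is *control-free*: it is any causal, measurable, randomized function of the model and of the state with the effect of the input removed. For finitely many models, we show that the optimal worst-case average cost converges, as the horizon $\kappa$ grows, to the convexification over beliefs of an explicit semi-definite program. The limit is attained by disclosing partial information about the model once, and then sending linear-plus-noise signals whose law is the same under every model. The error is $O(\kappa^{-1/3}\log^2\kappa)$, and the exponent cannot exceed $1/2$ in general. We extend the result to noisy measurements and, under perfect measurements and nondegenerate noise, to compact Lipschitz families of models. In an explicit example, partial disclosure strictly outperforms both revealing and concealing the model.

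## I. Introduction

An attacker who takes over the links of a control system still relies on the sensor to learn the state. Sayin and Başar [1] turned this dependence into a defense. The sensor commits to an encoding under which the attacker's own best response does as little damage as possible. For a linear quadratic Gaussian (LQG) system and finitely many attack objectives, they computed the best linear-plus-noise encoder by a semi-definite program (SDP). Their main tool is a linear matrix inequality (LMI) that describes exactly which covariances the posterior estimate can have.

Their attacker knows the system matrices and the noise covariances. An outsider often does not, and [1, Sec. VI] leaves this case open. Three difficulties arise. First, the attacker's prior is a mixture of Gaussian laws, so the LMI characterization does not apply. Second, its best response is nonlinear and depends on what it expects to learn later. Third, every signal about the state can also be evidence about the model, and the sensor may release that evidence at any pace.

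We first recall related work on persuasion. Kamenica and Gentzkow [2] solve the static problem by convexification over beliefs. Tamura [3] obtains an SDP for a Gaussian state and quadratic costs. This was extended to Gauss–Markov processes in [4] and to several senders in [5], always with a commonly known Gaussian law. Convexification goes back to Aumann and Maschler [6], whose informed player reveals some information once and then plays in a non-revealing way. Renault [7] extends their zero-sum theory to finite Markov chains. Strack and Yang [8] study static signals that are independent of a protected variable.

In control, Nekouei et al. [9] design a causal filter whose output law depends only on a randomized pseudo-parameter. They trade privacy against distortion, and their receiver does not act. Fotiadis et al. [10] inject a deceptive feedback so that a data-driven attacker learns a gain close to a chosen one. That attacker does not anticipate the deception. We know of no earlier characterization of the optimal encoder against a Bayesian controller that knows the encoding rule but not the plant.

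We give such a characterization for stable plants, control-free encoders and long horizons. The main contributions are as follows.

- We give a necessary and sufficient LMI for encoders that reveal nothing about the model (Proposition 1). It concerns the stacked estimates under all models, whose cross-covariances become design variables.
- We determine the limiting value over *all* measurable control-free encoders, including those that leak the model gradually, and we attain it with an explicit rule (Theorem 1).
- Our error bounds depend on the number of models only through the entropy of the prior. This lets us pass to a compact Lipschitz family of models, under perfect measurements, nondegenerate noise and finite initial information about the model (Corollary 3).

Section II formulates the game, and Section III finds its long-run value. Section IV treats noisy measurements and a continuum of models. Section V gives two examples, and Section VI concludes. Proofs are in the appendices.

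*Notation:* A prime denotes transpose, $\dagger$ the Moore–Penrose inverse, and $\succeq$ the positive semi-definite order. We write $|x|$ for the Euclidean norm and $|x|_Q^2=x'Qx$. The set of distributions on $\Theta$ is $\Delta(\Theta)$. A *stacked* vector $e=(e^\theta)_{\theta\in\Theta}$ has one block in $\mathbb R^m$ for each model. For a stacked matrix $Z$, the symbols $Z^{\theta\theta}$, $Z^{\cdot\theta}$ and $Z^{\theta\cdot}$ denote a diagonal block, a block column and a block row.

## II. Problem Formulation

Let $\Theta$ be a set of $N<\infty$ models. The true model $\boldsymbol\theta$ is drawn once from a prior $\pi$ with full support. Given $\boldsymbol\theta=\theta$, the state obeys
$$x_{k+1}=A_\theta x_k+B_\theta u_k+w_k,\qquad k=1,\dots,\kappa, \tag{1}$$
where $x_k\in\mathbb R^m$, $u_k\in\mathbb R^r$, $\kappa\ge2$, and the $w_k$ are independent $\mathcal N(0,\Sigma_{w,\theta})$ vectors.

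Every $A_\theta$ is Schur stable, and the plant runs without input before time 1. Thus $x_1=x_1^o$, where the *control-free state* $x^o$ is the stationary solution of $x^o_{k+1}=A_\theta x_k^o+w_k$, $k\in\mathbb Z$. Its covariance $\Sigma_\theta$ may be singular.

### A. Defense Model

The sensor knows $\boldsymbol\theta$, measures the state, and reads the input applied at the actuator. It can therefore compute $x_k^o$. A *control-free encoder* $\eta$ sends
$$s_k=\eta_k(\boldsymbol\theta,x^o_{\le k},\zeta), \tag{2}$$
where $\zeta$ is a private, independent random seed and $\eta_k$ is any Borel map into a Euclidean space of any dimension. Put $\mathcal F_k=\sigma(s_{1:k})$, with $\mathcal F_0$ trivial.

*Remark 1 (Scope of the class).* Encoding the control-free state is the formulation used in [4]. When $N=1$, the linear-plus-noise rules of [1] carry the same information as control-free ones [1, Sec. III]. Encoders that react to the input, for instance by punishing it, are outside the class (2).

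### B. Attack Model

The plant is driven by a player whose type $\omega$ lies in a finite set $\Omega^o$, which may include the legitimate controller. Type $\omega$ has a partition $\mathcal C^\omega$ of $\Theta$ and knows the cell that contains $\boldsymbol\theta$. For example, the legitimate controller may know the model while the attackers know only the prior.

Knowing $\eta$, type $\omega$ chooses each $u_k$ as a Borel function of its cell and $s_{1:k}$, so as to minimize
$$\sum_{k=1}^\kappa \mathbb E\Big[|x_{k+1}|^2_{Q^\omega_{\boldsymbol\theta}}+|u_k|^2_{R^\omega_{\boldsymbol\theta}}\Big], \tag{3}$$
where $Q_\theta^\omega\succeq0$ and $R_\theta^\omega\succ0$. This is a continuous, strongly convex functional of the square-integrable adapted input. Hence the best response exists and is almost surely unique.

### C. Game Model

When type $\omega$ best responds, the system incurs the average cost
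$$U_\kappa^\omega(\eta)=\frac1\kappa\sum_{k=1}^\kappa \mathbb E\Big[|x_{k+1}|^2_{\bar Q^\omega_{\boldsymbol\theta}}+|u_k|^2_{\bar R^\omega_{\boldsymbol\theta}}\Big], \tag{4}$$
where $\bar Q_\theta^\omega$ and $\bar R_\theta^\omega$ are arbitrary symmetric matrices. In [1], they are the legitimate controller's weights, except that an attacker's input is not charged.

*Definition (Robust Sensor Design Game).* The sensor leads and the player of unknown type follows. The value is
$$\mu_\kappa=\inf_\eta\max_{\omega\in\Omega^o}U_\kappa^\omega(\eta), \tag{5}$$
where the infimum is over all control-free encoders. Maximizing over distributions on $\Omega^o$, as in [1], gives the same value.

Fix $C_0$ and $\rho_0<1$ such that $\|A_\theta^a\|\le C_0\rho_0^a$ for all $a\ge0$. We also require $C_0$ to bound the norms of all $B_\theta$, $\Sigma_\theta$, $\Sigma_\theta^\dagger$, all weight matrices, and all $(R_\theta^\omega)^{-1}$. The letter $C$ denotes constants that depend only on $(m,r,C_0,\rho_0)$. Finally, put
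$$h=1-\sum_\theta\pi(\theta)\log\pi(\theta)\le1+\log N.$$

## III. Robust Sensor Design Framework

We first express the cost of any encoder through the beliefs it induces. We then determine which beliefs can be induced.

Write $1_\theta$ for the indicator of $\{\boldsymbol\theta=\theta\}$, and define
$$p_k(\theta)=\mathbb E[1_\theta|\mathcal F_k],\qquad \hat x_k^\theta=\frac{\mathbb E[1_\theta x_k^o|\mathcal F_k]}{p_k(\theta)},\qquad e_k^\theta=\hat x_k^\theta-A_\theta\hat x_{k-1}^\theta, \tag{6}$$
with $0/0=0$. Thus $\hat x_k^\theta$ is the estimate that would be correct if the model were $\theta$, and $\hat x_0=0$. An observer of the signals carries all $N$ estimates at once.

Let $\mathbf A=\operatorname{diag}(A_\theta)$, and let $\mathbf B$ be the block column of the $B_\theta$. For a type $\omega$ and $q\in\Delta(\Theta)$, put
$$\mathbf Q(q)=\operatorname{diag}\big(q(\theta)Q_\theta^\omega\big),\qquad R(q)=\sum_\theta q(\theta)R_\theta^\omega,$$
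and define $\bar{\mathbf Q}(q)$ and $\bar R(q)$ in the same way. Let $K$ be the infinite-horizon regulator gain for $(\mathbf A,\mathbf B,\mathbf Q(q),R(q))$, and let $F=\mathbf A-\mathbf BK$. Since $\mathbf A$ is stable, $K$ exists and $F$ is stable. Set
$$\Xi^\omega(q)=\sum_{a\ge0}\Big[(F^{a+1})'\bar{\mathbf Q}(q)F^{a+1}-(\mathbf A^{a+1})'\bar{\mathbf Q}(q)\mathbf A^{a+1}+(KF^a)'\bar R(q)KF^a\Big], \tag{7}$$
$$W^\omega(p)=\sum_{c\in\mathcal C^\omega:\,p(c)>0}p(c)\,\Xi^\omega\big(p(\cdot|c)\big),\qquad \sigma^\omega(p)=\sum_\theta p(\theta)\operatorname{Tr}\{\bar Q_\theta^\omega\Sigma_\theta\}. \tag{8}$$
Here $\sigma^\omega$ is the system's cost with no input. The form $e'W^\omega(p)e$ is the change in total cost when the player reacts to one innovation $e$ with its belief frozen at $p$.

The true belief is not frozen. The next lemma shows that this matters little, whatever the encoder.

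**Lemma 1.** *For every control-free encoder and every type,*
$$\Big|U_\kappa^\omega(\eta)-\sigma^\omega(\pi)-\frac1\kappa\sum_{k=1}^\kappa\mathbb E\big[e_k'W^\omega(p_k)e_k\big]\Big|\le C\sqrt{\frac{h\log\kappa}{\kappa}}. \tag{9}$$

Call a control-free encoder *non-revealing* if $s_{1:\kappa}$ is independent of $\boldsymbol\theta$.

**Proposition 1 (A Necessary and Sufficient Condition).** *Let $H_0=0$. Symmetric matrices $H_1,\dots,H_\kappa$ equal $\mathbb E[\hat x_k\hat x_k']$ for some non-revealing encoder if and only if*
$$H_k\succeq\mathbf AH_{k-1}\mathbf A',\qquad H_k^{\theta\theta}\preceq\Sigma_\theta\qquad\text{for all }k\text{ and }\theta. \tag{10}$$

The associated rule is explicit. Put $Z_k=H_k-\mathbf AH_{k-1}\mathbf A'$ and $\Pi_k^\theta=\Sigma_\theta-A_\theta H_{k-1}^{\theta\theta}A_\theta'$. Under model $\theta$, the sensor starts from $z_0=0$ and sends $s_k\in\mathbb R^{mN}$, given by
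$$s_k=Z_k^{\cdot\theta}(\Pi_k^\theta)^\dagger\big(x_k^o-A_\theta z_{k-1}^\theta\big)+\vartheta_k,\qquad z_k=\mathbf Az_{k-1}+s_k. \tag{11}$$
The noise $\vartheta_k$ is independent, centered and Gaussian, with covariance $Z_k-Z_k^{\cdot\theta}(\Pi_k^\theta)^\dagger Z_k^{\theta\cdot}$. Under every model, the $s_k$ are independent $\mathcal N(0,Z_k)$ vectors. Only their correlation with the state depends on the model.

The stationary form of (10) is the compact convex set
$$\Psi=\big\{S=S':\ Z(S)\succeq0,\ \ S^{\theta\theta}\preceq\Sigma_\theta\ \ \forall\theta\big\},\qquad Z(S):=S-\mathbf AS\mathbf A'. \tag{12}$$
For $S\in\Psi$, the sequence $H_k=S-\mathbf A^kS(\mathbf A^k)'$ satisfies (10) with $Z_k=Z(S)$. We call the resulting rule (11) the *white rule for $S$*.

A general encoder need not satisfy (10). Nevertheless, it is close in cost to a mixture of white rules.

**Proposition 2 (Reduction of General Encoders).** *For every control-free encoder there is a random pair $(\mathbf q,\mathbf S)\in\Delta(\Theta)\times\Psi$ with $\mathbb E\mathbf q=\pi$ such that, for all $\omega$,*
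$$\Big|\frac1\kappa\sum_{k=1}^\kappa\mathbb E\big[e_k'W^\omega(p_k)e_k\big]-\mathbb E\operatorname{Tr}\{W^\omega(\mathbf q)Z(\mathbf S)\}\Big|\le C\Big(\frac h\kappa\Big)^{1/3}\log^2\kappa .$$

A *plan* is a finite family $\mathcal P=(\lambda_j,q_j,S_j)_j$ with $\lambda_j\ge0$, $q_j\in\Delta(\Theta)$, $S_j\in\Psi$ and $\sum_j\lambda_jq_j=\pi$. Define
$$V^\omega(\mathcal P)=\sigma^\omega(\pi)+\sum_j\lambda_j\operatorname{Tr}\{W^\omega(q_j)Z(S_j)\},\qquad \mu=\inf_{\mathcal P}\max_\omega V^\omega(\mathcal P). \tag{13}$$
The encoder $\eta^{\mathcal P}$ works as follows. Under model $\theta$, it draws $j$ with probability $\lambda_jq_j(\theta)/\pi(\theta)$, announces $j$ with the first signal, and uses the white rule for $S_j$. It does not depend on the horizon.

**Theorem 1 (Long-Run Value).** *Consider the game of Section II, with finitely many stable models and control-free encoders.*

1. *For every encoder $\eta$ there is a plan $\mathcal P$ such that $|U_\kappa^\omega(\eta)-V^\omega(\mathcal P)|\le C(h/\kappa)^{1/3}\log^2\kappa$ for all $\omega$.*
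2. *For every plan $\mathcal P$ and all $\omega$, we have $|U_\kappa^\omega(\eta^{\mathcal P})-V^\omega(\mathcal P)|\le C\sqrt{h\log\kappa/\kappa}$.*
3. *The infimum in (13) is attained by a plan with at most $N+|\Omega^o|$ members, and*
$$-C\Big(\frac h\kappa\Big)^{1/3}\log^2\kappa\ \le\ \mu_\kappa-\mu\ \le\ C\sqrt{\frac{h\log\kappa}\kappa}. \tag{14}$$
4. *With $\operatorname{Vex}$ denoting the largest convex minorant on $\Delta(\Theta)$,*
$$\mu=\max_{\alpha\in\Delta(\Omega^o)}(\operatorname{Vex}v_\alpha)(\pi),\qquad v_\alpha(q)=\min_{S\in\Psi}\sum_\omega\alpha(\omega)\big[\sigma^\omega(q)+\operatorname{Tr}\{W^\omega(q)Z(S)\}\big]. \tag{15}$$

Parts 1 and 2 identify the whole limiting set of achievable cost vectors. For $N=1$, (13) is the stationary form of the SDP in [1].

**Corollary 1 (Computing the Value).** *Let $\mathcal G_n$ consist of the beliefs whose coordinates are multiples of $1/n$. Consider the SDP*
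$$\begin{aligned}\min_{(\lambda_q,S_q)_{q\in\mathcal G_n}}\ &\max_\omega\Big[\sigma^\omega(\pi)+\sum_q\operatorname{Tr}\{W^\omega(q)Z(S_q)\}\Big]\\ \text{s.t. }\ &\lambda_q\ge0,\quad \sum_q\lambda_qq=\pi,\quad Z(S_q)\succeq0,\quad S_q^{\theta\theta}\preceq\lambda_q\Sigma_\theta .\end{aligned} \tag{16}$$
*Its value lies in $[\mu,\mu+C_N/n]$, where $C_N$ may also depend on $N$. A solution yields the plan $(\lambda_q,q,S_q/\lambda_q)_{\lambda_q>0}$.*

## IV. Noisy Measurements and a Continuum of Models

Suppose the sensor measures $y_k=D_\theta x_k+v_k$, where, given the model, $v$ is centered white Gaussian noise independent of $w$. A control-free encoder now acts on $(\boldsymbol\theta,y^o_{\le k},\zeta)$, where $y_k^o=D_\theta x_k^o+v_k$ and the record extends to the infinite past. Let $\bar\Sigma_\theta$ be the covariance, under $\theta$, of the steady-state Kalman estimate $\bar x_k=\mathbb E[x_k^o|\boldsymbol\theta,y^o_{\le k}]$.

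**Corollary 2 (Noisy Measurements).** *The results of Section III hold with $\bar x_k$ in place of $x_k^o$ in (11), and with $\bar\Sigma_\theta$ in place of $\Sigma_\theta$ everywhere except in $\sigma^\omega$. Here $C_0$ must also bound $\|\bar\Sigma_\theta^\dagger\|$.*

If the input does not affect the measurements, as in strategic communication, then every causal encoder of the measurements is control-free.

**Corollary 3 (A Continuum of Models).** *Suppose that:*

- *$\Theta$ is a compact subset of a Euclidean space, and $\pi$ is any Borel prior;*
- *the plant, noise and weight matrices are Lipschitz in $\theta$, with $A_\theta$ stable and $\Sigma_{w,\theta}\succ0$;*
- *measurements are perfect, and each $\mathcal C^\omega$ is a finite Borel partition.*

*Then the value $\mu_\kappa$ over control-free encoders has a limit $\mu$, and $|\mu_\kappa-\mu|=O(\kappa^{-1/3}\log^{7/3}\kappa)$. Moreover, $\mu$ is within $O(\varepsilon)$ of the value (13) for any finite quantization of $\Theta$ that has mesh $\varepsilon$ and refines the partitions $\mathcal C^\omega$.*

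## V. Illustrative Examples

### A. Partial Disclosure of the Model

The state is $(y,a,z)$, with $y_{k+1}=u_k$. The system wants $y$ to track $z$, while the attacker wants $y$ to track $a$. Fix $\alpha_1,\alpha_2\in(0,1)$. In both models, $a$ and $z$ are independent, with variances $4/\alpha_1^2$ and $1/\alpha_2^2$.

- In model 1, $a$ is first-order autoregressive with pole $\alpha_1$, and $z$ is white.
- In model 2, $z$ is first-order autoregressive with pole $\alpha_2$, and $a$ is white.

The legitimate controller knows the model and has stage cost $(y-z)^2+u^2$, which is also the system's cost without an attack. The attacker knows only the prior and has stage cost $(y-a)^2+u^2$. Under attack, the system pays $(y-z)^2$. We report *savings* relative to the zero-input cost $\alpha_2^{-2}$.

Consider a white rule at a belief that gives probability $p$ to model 2. Put $g_1=\alpha_1\hat a^{(1)}/2$ and $g_2=\alpha_2\hat z^{(2)}$, where the superscript names the model. The upper bound in (12) says that both variances are at most 1. The constraint $Z(S)\succeq0$ says that their correlation is at most
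$$\chi=\frac{\sqrt{(1-\alpha_1^2)(1-\alpha_2^2)}}{1-\alpha_1\alpha_2}$$
in absolute value. Every such pair is feasible, by setting the other entries of $S$ to zero.

The legitimate controller saves $p\,\mathbb Eg_2^2/2$. The attacker plays $u=(1-p)g_1$, which saves $2p\,\mathbb E[ug_2]-\mathbb Eu^2$. Both savings are maximized with $\mathbb Eg_2^2=1$. The best saving under attack is
$$G(p)=\max_{0\le\varsigma\le1-p}(2\chi p\varsigma-\varsigma^2)=\begin{cases}\chi^2p^2,&p\le1/(1+\chi),\\ 2\chi p(1-p)-(1-p)^2,&\text{otherwise.}\end{cases}$$
The ratio $G(p)/p$ is largest at $p^*=(1+2\chi)^{-1/2}$, where it equals $(\sqrt{1+2\chi}-1)^2$. For $\pi(2)\le p^*$, splitting the prior into the beliefs $0$ and $p^*$ is therefore optimal against both types at once. Hence
$$\mu=\alpha_2^{-2}-\pi(2)\min\Big\{\tfrac12,\ \big(\sqrt{1+2\chi}-1\big)^2\Big\}.$$

**Table I.** Best long-run savings for $\alpha_1=\alpha_2$ and $\pi(2)=0.1$.

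| Treatment of the model | No attack | Attack | Worst case |
|---|---|---|---|
| Revealed (the setting of [1]) | 0.05 | 0 | 0 |
| Concealed | 0.05 | 0.01 | 0.01 |
| Optimally split | 0.05 | 0.0536 | 0.05 |

An attacker who knows the model can never be made useful here, since $G(0)=G(1)=0$. Under the optimal split, the uninformed attacker helps to track $z$, and the worst-case cost equals the full-information optimum without an attack.

### B. Gradual Leakage at Finite Horizons

Let $\boldsymbol\theta=\pm1$ with equal probability. The state is $(y,a,z,b)$, where $b$ is standard white noise and
$$y_{k+1}=u_k,\qquad a_{k+1}=2b_k,\qquad z_{k+1}=(2+\boldsymbol\theta)b_k.$$
The only type is an uninformed attacker, with costs as in the previous example. It plays $u_k=\mathbb E[b_k|\mathcal F_k]$.

Under a non-revealing encoder, $u_k$ has second moment at most 1 in each model. The cost in model $\theta$ is then at least $(1+\theta)^2$, with equality for $s_k=b_k$. Theorem 1 gives $\mu=2$.

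Now send $s_k=(1+\varepsilon\boldsymbol\theta)b_k$, and put $\bar\theta_k=\mathbb E[\boldsymbol\theta|\mathcal F_k]$. Then $u_k=s_k(1-\varepsilon\bar\theta_k)/(1-\varepsilon^2)$, and the stage cost is
$$2-2\varepsilon+2\varepsilon\,\mathbb E\big[b_k^2(1+\boldsymbol\theta)\bar\theta_k\big]+O(\varepsilon^2).$$
By Pinsker's inequality, $\mathbb E\bar\theta_k^2\le2I(\boldsymbol\theta;s_{1:k})=O(k\varepsilon^2)$. Take $\varepsilon=\delta/\sqrt\kappa$ for a small constant $\delta>0$. The Cauchy–Schwarz inequality then gives
$$\mu_\kappa\le\mu-\frac{\delta}{2\sqrt\kappa}.$$
So the exponent $1/3$ in (14) cannot be raised above $1/2$.

## VI. Concluding Remarks

For stable plants and control-free encoders, we have determined how much a sensor can gain in the long run from an attacker's ignorance of the dynamics. One initial disclosure followed by a white linear-plus-noise rule is asymptotically optimal.

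The result does not give the exact value at a finite horizon, and the best convergence exponent remains between $1/3$ and $1/2$. The size of (16) is polynomial in $n$ for fixed $N$, with a degree that grows with $N$. Unstable models, sensors that cannot read the applied input, and attackers with their own measurements are not covered.

## Appendix A: Relation to Earlier Techniques

Splitting the prior and bounding the variation of the posterior martingale are ideas from [6], and the entropy form of that bound appears in [11]. For $N=1$, Proposition 1 is [1, Prop. 1]. Making the output law independent of a hidden parameter appears in [8], [9]. The weighted-space argument for (20) is the standard Combes–Thomas device.

The new steps are the stacked LMI (10), the uniform approximation of a learning controller in Lemma 1, and the extraction of feasible points of $\Psi$ from an arbitrary encoder in Proposition 2.

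## Appendix B: Preliminary Estimates

We drop the superscript $\omega$. The constant $\rho\in(0,1)$ depends on the same data as $C$, and both may increase from line to line. For a stacked vector $d$, put
$$\|d\|_1=\sum_\theta|d^\theta|,\qquad |d|_p^2=\sum_\theta p(\theta)|d^\theta|^2,\qquad (p\circ d)^\theta=p(\theta)d^\theta.$$

*Beliefs.* Let $\iota_k=I(\boldsymbol\theta;s_k|s_{1:k-1})$. Pinsker's inequality and the chain rule give
$$\mathbb E\|p_k-p_j\|_1^2\le2\sum_{l=j+1}^k\iota_l\quad(j\le k),\qquad \sum_l\iota_l\le h. \tag{17}$$

Let $m_k=p_k\circ\hat x_k$, so that $m_k^\theta=\mathbb E[1_\theta x_k^o|\mathcal F_k]$. Given $\boldsymbol\theta$, the noise $w_{k-1}$ is centered and independent of $\mathcal F_{k-1}$. Therefore $d_k:=m_k-\mathbf Am_{k-1}$ is a martingale difference sequence, and $m_k=\sum_{i=1}^k\mathbf A^{k-i}d_i$.

*Tails.* Let $Y$ be any of $\|d_k\|_1$, $|\hat x_k^{\boldsymbol\theta}|$ and $|e_k^{\boldsymbol\theta}|$. It is at most $C$ times the sum of a conditional expectation of $|x_k^o|$ and one of $|x^o_{k-1}|$. Jensen's inequality gives $\mathbb E\exp(Y^2/C)\le C$. We can therefore fix $t=C\sqrt{\log\kappa}\ge1$ such that
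$$\mathbb EY^4\le C,\qquad \mathbb E[Y^2\,1\{Y>t\}]\le\kappa^{-2}. \tag{18}$$
We also use that $\mathbb E\sum_\theta p_k(\theta)X^\theta=\mathbb EX^{\boldsymbol\theta}$ for nonnegative $\mathcal F_k$-measurable $X^\theta$.

*The frozen problem.* For integers $a,a'$, define
$$\begin{aligned}T_\theta(a-a')&=R_\theta1\{a=a'\}+\sum_{l\ge\max(a,a')}(A_\theta^{l-a}B_\theta)'Q_\theta A_\theta^{l-a'}B_\theta,\\ G_\theta&=\sum_{l\ge0}(A_\theta^lB_\theta)'Q_\theta A_\theta^{l+1}.\end{aligned} \tag{19}$$
Then $\|T_\theta(a)\|\le C\rho^{|a|}$. Let $T_\theta$ also denote the Toeplitz operator with these blocks. Put
$$T[q]=\sum_\theta q(\theta)T_\theta,\qquad (bd)_a=\sum_\theta G_\theta A_\theta^ad^\theta\quad(a\ge0).$$
Bars denote the same objects built from $(\bar Q,\bar R)$.

On square-summable sequences indexed by $a\ge0$, we have $T[q]\succeq C_0^{-1}I$. Define $g(q)d=-T[q]^{-1}bd$. Conjugating $T[q]$ by the weights $\exp(\gamma a)$ changes it in norm by at most
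$$C\sum_a\rho^{|a|}\big(\exp(\gamma|a|)-1\big).$$
For small $\gamma>0$ this is below $1/(2C_0)$, so $T[q]$ has a uniformly bounded inverse on the weighted space. Hence
$$|(g(q)d)_a|\le C\rho^a\|d\|_1. \tag{20}$$

Define
$$\varphi(q,d)=\langle g(q)d,\bar T[q]g(q)d\rangle+2\langle g(q)d,\bar bd\rangle.$$
Since $\|T[q]^{-1}-T[\tilde q]^{-1}\|\le C\|q-\tilde q\|_1$, we obtain
$$|\varphi(q,d)-\varphi(\tilde q,\tilde d)|\le C\|q-\tilde q\|_1\|d\|_1^2+C(\|d\|_1+\|\tilde d\|_1)\|d-\tilde d\|_1. \tag{21}$$

Start the stacked system $(\mathbf A,\mathbf B)$ at $e$. Its regulator cost under an input $u$, minus the cost under zero input, is $\langle u,T[q]u\rangle+2\langle u,b(q\circ e)\rangle$. The unique minimizer is both $g(q)(q\circ e)$ and $(-KF^ae)_{a\ge0}$. Thus $e'\Xi(q)e=\varphi(q,q\circ e)$, and
$$f(p,e):=e'W(p)e=\sum_cp(c)\,\varphi\big(p(\cdot|c),\,p(\cdot|c)\circ e\big).$$

By (21) and the Cauchy–Schwarz inequality,
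$$|f(p,e)-f(p,\tilde e)|\le C(|e|_p+|\tilde e|_p)\,|e-\tilde e|_p. \tag{22}$$
If all blocks of $e$ and $\tilde e$ have norm at most $t$, then (21) also gives
$$|f(p,e)-f(\tilde p,\tilde e)|\le Ct^2\|p-\tilde p\|_1+Ct\sum_\theta p(\theta)|e^\theta-\tilde e^\theta|. \tag{23}$$
Here we used $p(c)\|p(\cdot|c)-\tilde p(\cdot|c)\|_1\le2\sum_{\theta\in c}|p(\theta)-\tilde p(\theta)|$. A cell that is null under one of the two beliefs contributes at most $Ct^2|p(c)-\tilde p(c)|$. In particular, $W$ is Lipschitz.

## Appendix C: Proof of Lemma 1

Condition on a cell $c$. This replaces $p_k$ by $p_k(\cdot|c)$ and leaves $\hat x_k^\theta$ unchanged for $\theta\in c$. Averaging over cells produces the weights in (8), and the conditional entropies average to at most the entropy of $\pi$. By concavity of the square root, it suffices to treat the trivial partition.

*Step 1: A candidate response.* For adapted inputs, put $\|u\|^2=\sum_{k\le\kappa}\mathbb E|u_k|^2$. Up to a constant, (3) equals
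$$\sum_{k,l\le\kappa}\mathbb E\big[u_k'T^\kappa_{\boldsymbol\theta}(k,l)u_l\big]+2\sum_{k\le\kappa}\mathbb E\big[u_k'G^\kappa_{\boldsymbol\theta}(k)x_k^o\big], \tag{24}$$
where the coefficients are the sums in (19) truncated at the horizon. They satisfy
$$\|T_\theta^\kappa(k,l)-T_\theta(k-l)\|\le C\rho^{2\kappa-k-l},\qquad \|G_\theta^\kappa(k)-G_\theta\|\le C\rho^{\kappa-k}.$$
The system's total cost is $\kappa\sigma(\pi)$ plus the barred version of (24).

For $1\le i\le\kappa$, let $v_k^i=(g(p_{i-1})d_i)_{k-i}$ when $k\ge i$, and $v_k^i=0$ otherwise. The whole sequence $v^i$ is $\mathcal F_i$-measurable and has mean zero given $\mathcal F_{i-1}$. Put $\tilde u=\sum_iv^i$. This input is adapted. By (20), the $L^2$ norm of $\tilde u_k$ is at most $C$, and at most $C\rho^{k-\kappa}$ for $k>\kappa$.

*Step 2: The candidate is close to the best response.* Let $\Gamma$ be half the gradient of (24) at $\tilde u$, in the space of adapted inputs. Up to an $L^2$ error of $C\rho^{\kappa-k}$, the component $\Gamma_k$ equals
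$$\mathbb E\big[(T_{\boldsymbol\theta}\tilde u)_k+G_{\boldsymbol\theta}x_k^o\,\big|\,\mathcal F_k\big]. \tag{25}$$
By the definition of $g$,
$$\mathbb E[G_{\boldsymbol\theta}x_k^o|\mathcal F_k]=\sum_{i\le k}(bd_i)_{k-i}=-\sum_{i\le k}(T[p_{i-1}]v^i)_k.$$
For $i>k$, we have $\mathbb E[(T[p_{i-1}]v^i)_k|\mathcal F_k]=0$. Write $i\vee k=\max(i,k)$. Conditioning the $i$th term of $T_{\boldsymbol\theta}\tilde u$ on $\mathcal F_{i\vee k}$ shows that (25) equals
$$\sum_{i=1}^\kappa\mathbb E\Big[\big((T[p_{i\vee k}]-T[p_{i-1}])v^i\big)_k\,\Big|\,\mathcal F_k\Big].$$

By (20), the $i$th integrand has norm at most $C\rho^{|k-i|}\|p_{i\vee k}-p_{i-1}\|_1\|d_i\|_1$. By (17) and (18),
$$\mathbb E\big[\|p_{i\vee k}-p_{i-1}\|_1^2\,\|d_i\|_1^2\big]\le2t^2\sum_{l=i}^{i\vee k}\iota_l+4\kappa^{-2}.$$
The Cauchy–Schwarz inequality with weights $\rho^{|k-i|}$ now gives
$$\|\Gamma\|^2\le C+C\sum_{k,i\le\kappa}\rho^{|k-i|}\Big(t^2\sum_{l=i}^{i\vee k}\iota_l+\kappa^{-2}\Big)\le Ct^2h,$$
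because each $\iota_l$ receives a bounded total weight.

By strong convexity, the best response $u^*$ satisfies $\|u^*-\tilde u\|\le Ct\sqrt h$. The same argument at the zero input gives $\|u^*\|\le C\sqrt\kappa$. The barred version of (24) has a bounded quadratic part and a linear part of norm at most $C\sqrt\kappa$. Hence its values at $u^*$ and $\tilde u$ differ by at most $Ct\sqrt{\kappa h}$.

*Step 3: The cost of the candidate.* Removing the horizon truncations changes the cost by at most $C$. By orthogonality of martingale differences, the linear part is
$$2\sum_i\mathbb E\langle g(p_{i-1})d_i,\bar bd_i\rangle+O(1).$$
For $j\le i$, (17), (18) and (20) give
$$\mathbb E\langle v^i,\bar T_{\boldsymbol\theta}v^j\rangle=\mathbb E\langle v^i,\bar T[p_i]v^j\rangle=\mathbb E\langle v^i,\bar T[p_{i-1}]v^j\rangle+O(\rho^{i-j}\sqrt{\iota_i}).$$
The last expectation vanishes when $j<i$. Also, $\sum_i\sqrt{\iota_i}\le\sqrt{\kappa h}$. Therefore
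$$\kappa U_\kappa(\eta)=\kappa\sigma(\pi)+\sum_{i=1}^\kappa\mathbb E\varphi(p_{i-1},d_i)+O(t\sqrt{\kappa h}). \tag{26}$$

*Step 4: From $d_i$ to $e_i$.* By (6),
$$d_i^\theta-p_i(\theta)e_i^\theta=\big(p_i(\theta)-p_{i-1}(\theta)\big)A_\theta\hat x_{i-1}^\theta.$$
Consequently,
$$\|d_i-p_i\circ e_i\|_1\le Ct\|p_i-p_{i-1}\|_1+C\sum_\theta\big(p_i(\theta)+p_{i-1}(\theta)\big)|\hat x_{i-1}^\theta|\,1\{|\hat x_{i-1}^\theta|>t\}.$$
By (17), (18) and Cauchy–Schwarz, the right side has $L^2$ norm at most $C(t\sqrt{\iota_i}+\kappa^{-1})$. Moreover, $\mathbb E\|p_i\circ e_i\|_1^2\le\mathbb E|e_i^{\boldsymbol\theta}|^2\le C$. So (21) yields
$$\big|\mathbb E\varphi(p_{i-1},d_i)-\mathbb Ef(p_i,e_i)\big|\le C(t\sqrt{\iota_i}+\kappa^{-1}).$$
Summing over $i$ and using (26) proves (9). ∎

## Appendix D: Proof of Proposition 1

*Necessity.* For a non-revealing encoder, $p_k=\pi$. Then $e_k^\theta=d_k^\theta/\pi(\theta)$ is a martingale difference, so $H_k=\mathbf AH_{k-1}\mathbf A'+\mathbb E[e_ke_k']$. The law of $\hat x_k^\theta$ is unchanged by conditioning on $\boldsymbol\theta=\theta$. Under that conditioning it is a conditional mean of $x_k^o$, which gives $H_k^{\theta\theta}\preceq\Sigma_\theta$.

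*Sufficiency.* By (10), $\Pi_k^\theta\succeq Z_k^{\theta\theta}$. Hence
$$M:=\begin{bmatrix}\Pi_k^\theta&Z_k^{\theta\cdot}\\ Z_k^{\cdot\theta}&Z_k\end{bmatrix}\succeq\begin{bmatrix}Z_k^{\theta\theta}&Z_k^{\theta\cdot}\\ Z_k^{\cdot\theta}&Z_k\end{bmatrix}\succeq0.$$
It follows that the noise covariance in (11) is positive semi-definite, and that the range of $Z_k^{\theta\cdot}$ lies in that of $\Pi_k^\theta$.

Work under model $\theta$. Assume inductively that $z_{k-1}^\theta$ is the conditional mean of $x_{k-1}^o$ given $\mathcal F_{k-1}$, with covariance $H_{k-1}^{\theta\theta}$. Then $\tilde x=x_k^o-A_\theta z_{k-1}^\theta$ is Gaussian, is independent of $\mathcal F_{k-1}$, and has covariance $\Pi_k^\theta$. So $(\tilde x,s_k)$ is independent of $\mathcal F_{k-1}$ and has law $\mathcal N(0,M)$.

The vector $\tilde x-s_k^\theta$ is uncorrelated with $s_k$, so $\mathbb E[\tilde x|s_k]=s_k^\theta$. This proves the inductive claim at time $k$. The signals are thus independent $\mathcal N(0,Z_k)$ vectors under every model, and $\hat x_k=z_k$ has covariance $H_k$. ∎

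## Appendix E: Proof of Proposition 2

By (22), $\mathbb E|f(p_k,e_k)|\le C$. If $h>\kappa$, the pair $(\pi,0)$ therefore suffices. Otherwise, let $L=\lceil(\kappa/h)^{1/3}\rceil$ and form $\lfloor\kappa/L\rfloor$ consecutive blocks of length $L$. Discarding the remaining stages changes the average by at most $CL/\kappa$.

Fix a block $\tau+1,\dots,\tau+L$. Write $\mathbb E_\tau=\mathbb E[\cdot|\mathcal F_\tau]$, and let $\operatorname{avg}$ denote the average over $k$ in the block.

*Step 1: Freezing the belief.* Define
$$\hat e_k^\theta=e_k^\theta1\{|e_k^\theta|\le t\},\qquad \hat Z=\operatorname{avg}\mathbb E_\tau[\hat e_k\hat e_k'],\qquad \delta_\theta=\operatorname{avg}\mathbb E_\tau|p_k(\theta)-p_\tau(\theta)|.$$
By (18), (22) and (23),
$$\big|\operatorname{avg}\mathbb Ef(p_k,e_k)-\mathbb E\operatorname{Tr}\{W(p_\tau)\hat Z\}\big|\le\frac C\kappa+Ct^2\,\mathbb E\sum_\theta\delta_\theta. \tag{27}$$

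*Step 2: Approximate feasibility.* Fix $\theta$ and write $A=A_\theta$. Let $\mathcal L(X)=\sum_{a\ge0}A^aX(A^a)'$, a map that preserves the semi-definite order. Put
$$X_k=\mathbb E_\tau\big[1_\theta\hat x_k^\theta(\hat x_k^\theta)'\big],\qquad \bar X=\operatorname{avg}X_k,\qquad \bar Y=\operatorname{avg}\mathbb E_\tau\big[1_\theta e_k^\theta(e_k^\theta)'\big].$$
Since $\mathbb E[1_\theta e_k^\theta|\mathcal F_{k-1}]=0$, we have
$$X_k=AX_{k-1}A'+\mathbb E_\tau\big[1_\theta e_k^\theta(e_k^\theta)'\big]\qquad(k>\tau).$$
Averaging gives $\bar Y\preceq\bar X-A\bar XA'+L^{-1}AX_{\tau+L}A'$. Hence
$$\mathcal L(\bar Y)\preceq\bar X+L^{-1}\mathcal L(AX_{\tau+L}A').$$

By Jensen's inequality and the state equation,
$$X_k\preceq p_\tau(\theta)\Sigma_\theta+A^{k-\tau}\,\mathbb E_\tau\big[1_\theta x_\tau^o(x_\tau^o)'\big]\,(A^{k-\tau})'.$$
We also have
$$p_\tau(\theta)\hat Z^{\theta\theta}\preceq\bar Y+\operatorname{avg}\mathbb E_\tau\big[|p_k(\theta)-p_\tau(\theta)|\,\hat e_k^\theta(\hat e_k^\theta)'\big].$$

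All these matrices have range inside that of $\Sigma_\theta$, which is $A$-invariant. A positive semi-definite $X$ with such a range satisfies $X\preceq C_0\|X\|\Sigma_\theta$. Combining the last three displays gives
$$p_\tau(\theta)\,\mathcal L(\hat Z^{\theta\theta})\preceq\big(p_\tau(\theta)+\beta_\theta\big)\Sigma_\theta,\qquad \beta_\theta:=Ct^2\delta_\theta+\frac CL\,\mathbb E_\tau\big[1_\theta(1+|x_\tau^o|^2)\big]. \tag{28}$$

*Step 3: Restoring feasibility.* Let $a_\theta=p_\tau(\theta)/(p_\tau(\theta)+\beta_\theta)$, with $0/0=0$, and let $\Lambda=\operatorname{diag}(a_\theta I)$. Define
$$S_\tau=\sum_{l\ge0}\mathbf A^l\Lambda\hat Z\Lambda(\mathbf A^l)'.$$
Then $Z(S_\tau)=\Lambda\hat Z\Lambda\succeq0$. By (28), $S_\tau^{\theta\theta}=a_\theta^2\mathcal L(\hat Z^{\theta\theta})\preceq\Sigma_\theta$. Thus $S_\tau\in\Psi$.

Since $p_\tau(\theta)(1-a_\theta)\le\beta_\theta$, applying (23) to $\hat e_k$ and $\Lambda\hat e_k$ gives
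$$\big|\operatorname{Tr}\{W(p_\tau)(\hat Z-Z(S_\tau))\}\big|\le Ct^2\sum_\theta\beta_\theta. \tag{29}$$

*Step 4: Averaging over blocks.* Choose a block uniformly and independently, and set $(\mathbf q,\mathbf S)=(p_\tau,S_\tau)$. This pair does not depend on $\omega$, and $\mathbb E\mathbf q=\pi$. By (17), the average over blocks of $\mathbb E\sum_\theta\delta_\theta$ is at most $2\sqrt{hL/\kappa}$. By (27)–(29), the total error is at most
$$Ct^4\sqrt{hL/\kappa}+Ct^2/L+CL/\kappa\le C(h/\kappa)^{1/3}\log^2\kappa.\qquad∎$$

## Appendix F: Proofs of Theorem 1 and Corollary 1

Consider the points $\big(q,(\operatorname{Tr}\{W^\omega(q)Z(S)\})_\omega\big)$ with $(q,S)\in\Delta(\Theta)\times\Psi$. They form a compact subset of an affine space of dimension $N-1+|\Omega^o|$. By Carathéodory's theorem, any expectation of such points is a convex combination of at most $N+|\Omega^o|$ of them. In particular, the cost vectors of plans form a compact convex set.

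Part 1 now follows from Lemma 1 and Proposition 2 when $h\le\kappa$. When $h>\kappa$, it holds with the plan $(1,\pi,0)$, because $|U^\omega_\kappa|\le C$.

For part 2, the posterior after the announcement $j$ is $q_j$. By Appendix D, it then stays at $q_j$, and $e_k^\theta=s_k^\theta$ on its support. The form $f(q_j,\cdot)$ ignores the other blocks. Therefore
$$\mathbb Ef(p_k,e_k)=\sum_j\lambda_j\operatorname{Tr}\{W(q_j)Z(S_j)\}\qquad\text{for every }k\ge1,$$
and Lemma 1 applies.

Part 3 follows from parts 1 and 2 and compactness. For part 4, apply the minimax theorem to $\Delta(\Omega^o)$ and the set of cost vectors. For fixed $\alpha$, minimizing over each $S_j$ leaves $\sum_j\lambda_jv_\alpha(q_j)$. The minimum of this over splittings of $\pi$ is $(\operatorname{Vex}v_\alpha)(\pi)$.

For Corollary 1, note that $\lambda_q=0$ forces $S_q=0$. So the feasible points of (16) give plans supported on $\mathcal G_n$. Conversely, every such plan gives a feasible point, after merging members with the same belief.

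Every belief is a convex combination of grid points within $1/n$ of it in each coordinate. Split each $q_j$ of an optimal plan in this way, and keep $S_j$. Since $W^\omega$ is Lipschitz and $\Psi$ is bounded, each cost changes by at most $C_N/n$. ∎

## Appendix G: Proofs of Corollaries 2 and 3

*Corollary 2.* Given $\boldsymbol\theta=\theta$, the process $\bar x$ is stationary and Gaussian, and $\bar x_{k+1}-A_\theta\bar x_k$ is independent of $(y^o_{\le k},\zeta)$. The tower property gives $\mathbb E[1_\theta x_k^o|\mathcal F_k]=\mathbb E[1_\theta\bar x_k|\mathcal F_k]$. Appendices B and C are therefore unchanged. Appendices D and E apply with $(\bar x,\bar\Sigma_\theta)$ in place of $(x^o,\Sigma_\theta)$, and Appendix F follows. ∎

*Corollary 3.* Constants here may depend on the family of models. Compactness provides uniform $C_0$ and $\rho_0$. Partition $\Theta$ into finitely many Borel sets of diameter at most $\varepsilon$, refining every $\mathcal C^\omega$. Let $[\theta]$ be a fixed point of the set containing $\theta$, and let $\pi_\varepsilon$ be the law of $[\boldsymbol\theta]$.

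The normalized noise $n_k=\Sigma_{w,\boldsymbol\theta}^{-1/2}w_k$ is standard and independent of $\boldsymbol\theta$. Given the model, $n_{<k}$ and $x^o_{\le k}$ determine each other. We may thus regard encoders as functions of the model, $n_{<k}$ and the seed.

An encoder for $\pi_\varepsilon$ is then an encoder for $\pi$. Conversely, an encoder for $\pi$ is one for $\pi_\varepsilon$, since $\boldsymbol\theta$ can be generated from $[\boldsymbol\theta]$ and extra private randomness. Under either identification, each type has the same information in the two games.

Fix an encoder. We have $\|A_\theta^a-A_{[\theta]}^a\|\le C\varepsilon\rho^a$, and $\Sigma_{w,\theta}^{1/2}$ is Lipschitz. So the functionals (24) in the two games differ by at most $C\varepsilon$ in their quadratic parts and $C\varepsilon\sqrt\kappa$ in their linear parts. The same holds for the system's total costs, whose constant terms differ by at most $C\varepsilon\kappa$.

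By strong convexity, the best responses differ by at most $C\varepsilon\sqrt\kappa$. The costs (4) therefore differ by at most $C\varepsilon$, which gives
$$|\mu_\kappa(\pi)-\mu_\kappa(\pi_\varepsilon)|\le C\varepsilon\qquad\text{for all }\kappa.$$

By Theorem 1, every limit point of $\mu_\kappa(\pi)$ is within $C\varepsilon$ of the value (13) for $\pi_\varepsilon$. Since $\varepsilon$ is arbitrary, the limit exists and has the stated approximation. Finally, take $\varepsilon=1/\kappa$ and a partition with polynomially many sets. Then $h\le C\log\kappa$, and (14) gives the rate. ∎
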